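\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\fan}[1]{\langle #1\rangle}
\newcommand{\ST}{\mathsf{ST}}
\newcommand{\HL}{\mathsf{HL}}
\newcommand{\DTML}{\mathtt{DTML}}
\newcommand{\BTML}{\mathtt{BTML}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Transfinite Bayesian Reasoning: a Classification and a Finite Interpretation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang's transfinite modal logic reads Bayesian belief off a plain Kripke model by comparing infinite sets of walks. We study how far this idea can be carried. We classify the total comparisons of possibly infinite trees of finite height that depend only on shape and obey four laws of finite counting, including the sure-thing principle for arbitrary families. Each is a calculus of orders of magnitude. On trees of size less than $\aleph_\omega$, exactly one of them respects infinite cardinality, and none does once size $\aleph_\omega$ is admitted. In a modal language that compares sets of walks of any fixed lengths, this unique semantics validates exactly the laws of counting in finite Kripke models, when finite counts are compared up to a threshold with a wide margin. The resulting logic is PSPACE-complete, and has a complete calculus whose only modal rule is the sure-thing principle. If counts may also be multiplied, the unique semantics acquires extra laws. The laws common to all the comparisons are still those of finite counting in the same sense, and we axiomatize them by H\"older's inequality.
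\end{abstract}

\section{Introduction}

Bayesian reasoning normally takes place in a structure that already contains numbers: one fixes a prior, multiplies by likelihoods and compares the results. One tradition derives these numbers from assumptions about rational attitudes~\cite{Cox,Savage}. Another retains only their orders of magnitude, and arrives at conditional logic and ranking functions~\cite{Adams,LM,Spohn}. In both, the agent's attitudes are supplied as data.

Modal logic offers a more austere setting, since a Kripke frame has only worlds and arrows. Wang~\cite{Wang} proposed that this is already enough. The successors of a world are hypotheses, their successors are pieces of evidence, and a statement is believed when the walks that support it overwhelm the others. He made this precise for walks of length at most two by ordinal arithmetic. Two theses motivate his logic. The first is that a fragment of probability is \emph{intrinsic} to Kripke models. The second is that the infinite cardinals involved may be read as \emph{large finite numbers}. They raise two mathematical questions. Which notions of probability are intrinsic? And are their laws the laws of finite probability?

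In this paper we answer both questions for the following notion. A set of walks forms a tree of finite height. A \emph{Bayesian comparison} is a total preorder on the isomorphism types of such trees, below some uncountable bound on size, that obeys four laws of finite counting. The main law is the sure-thing principle, which we require for infinite families too.
\begin{enumerate}
\item Every Bayesian comparison is a calculus of orders of magnitude, given explicitly by a scale on cardinals (Theorem~\ref{th.rep}).
\item Exactly one Bayesian comparison respects infinite cardinality on trees of size less than $\aleph_\omega$. None does so when size $\aleph_\omega$ is allowed (Theorem~\ref{th.card}).
\item In the \emph{linear} language, which compares sets of walks without multiplying counts, this comparison has exactly the logic of finite counting up to a threshold with a wide margin. The logic is axiomatized by basic axioms and a sure-thing rule, and is PSPACE-complete (Theorems~\ref{th.lin}, \ref{th.pspace} and~\ref{th.fin}).
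\item With multiplication, the logic of finite counting in this sense is the logic of all Bayesian comparisons together. It is decidable, and is axiomatized with a rule expressing H\"older's inequality (Theorems~\ref{th.hol} and~\ref{th.fin}).
\end{enumerate}
The unique comparison is finer than Wang's, whose modalities it can define. We also extend his modalities to any number of steps, under his regularity assumption, and axiomatize his original logic $\DTML$.

Technically, the closest logics compare cardinalities of sets~\cite{DHH} or of sets of immediate successors~\cite{vBI}. The latter were axiomatized by Fu and Zhao, and on further frame classes by Feng; see~\cite{Feng}, where weighted models and their realization by copies are also used. These logics do not sum counts over successors, which is what a posterior requires. Logics with summation over a given probability are studied in~\cite{IIM}. On the foundational side, Pruss~\cite{PrussInv} determines when several kinds of non-classical probability can be invariant under a group, and Norton~\cite{Norton} considers permutation-invariant chances for an infinite lottery. Our obstruction at $\aleph_\omega$ is a shift argument, of the kind that sets dominance against symmetry in~\cite{PrussDom}. Our weighted models resemble those of real-valued modal logic~\cite{DMS}, and the passage from finite counts to their exponents is the idea of tropicalization, as in~\cite{BR}.

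The paper proceeds as follows. Section~\ref{sec.not} fixes notation, and Section~\ref{sec.mot} explains why ordinal arithmetic does not suffice. Section~\ref{sec.tree} proves the classification. Section~\ref{sec.logic} introduces the logic and proves completeness. Section~\ref{sec.holmes} returns to Wang's modalities, Section~\ref{sec.fin} proves the finite interpretation, and Section~\ref{sec.con} concludes.

\section{Notational Conventions}\label{sec.not}

We work in ZFC, with the following conventions.
\begin{itemize}
\item $\kappa,\lambda,\nu$ are cardinals, and $\kappa$ is always uncountable.
\item A Kripke model is a triple $\M=(S,R,V)$. A walk of length $n$ from $s$ is a sequence $sRs_1R\cdots Rs_n$.
\item A total preorder $\preceq$ has strict part $\prec$ and equivalence $\sim$. The symbol $\lhd$ denotes either the weak or the strict order, with the same choice throughout a statement.
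\item A \emph{group} is a totally ordered abelian group, written multiplicatively. We adjoin an absorbing least element $0$, which is also the value of an empty maximum.
\item $x^{\mathbb Z}$ and $x^{\mathbb Q}$ are the groups of formal powers of one element $x>1$.
\item For a linear order $Q$, the group $L(Q)$ is free abelian on \emph{variables} $x_q$ ($q\in Q$). A monomial exceeds $1$ iff its highest variable has positive exponent. Thus a variable exceeds every product of smaller variables.
\end{itemize}

\section{Toward an Intrinsic Semantics}\label{sec.mot}

We recall Wang's semantics in a form that makes sense for every $n\geqslant1$. Let $\lambda$ be the number of walks of length $n$ from $s$. If $\lambda$ is finite, $\Box^n\phi$ says that they all end in $\phi$. If $\lambda$ is infinite, it is assumed to be regular. At each stage of these walks, well-order the possible next steps in type at most $\lambda$, and order the walks lexicographically. Then $\Box^n\phi$ says that
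\[
\log_\lambda\alpha^-<\log_\lambda\alpha^+,
\]
where $\alpha^+$ and $\alpha^-$ are the order types of the walks ending in $\phi$ and in $\neg\phi$. Here $\log_\lambda\alpha$ is the largest $d$ with $\lambda^d\leqslant\alpha$ in ordinal arithmetic, and $\log_\lambda0=-1$. The cases $n=1,2$ are the modalities $\Box$ and $\boxbox$ of $\DTML$.

Ordinals were introduced to repair a defect of cardinals: making $\aleph_0$ copies of a situation should not destroy a belief~\cite[Example 4]{Wang}. The defect returns one cardinal higher.

\begin{example}\label{ex.flaw}
Let $s$ have $\aleph_1$ successors, each with $\aleph_0$ successors satisfying $p$ and one satisfying $\neg p$. Every successor of $s$ satisfies $\Box p$. Yet $\alpha^+=\omega\cdot\omega_1=\omega_1=\alpha^-$, so $\boxbox p$ fails at $s$. If $\aleph_0$ and $\aleph_1$ are read as numbers $N$ and $N'$, the posterior probability of $p$ is $N/(N+1)$, whatever $N'$ is.
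\end{example}

What fails is the sure-thing principle: a comparison that holds under every hypothesis should hold outright. We therefore start from such principles and ask which arithmetic they force.

\section{Tree Arithmetic}\label{sec.tree}

\subsection{Bayesian Comparisons}

\begin{definition}[Trees]
A \emph{tree} is a rooted tree of finite height with some terminal nodes marked, taken up to isomorphism. We write $|X|$ for the number of marked nodes of $X$, and $\T_\kappa$ for the set of trees with fewer than $\kappa$ nodes in all.

The single marked node is $\one$. Every other tree is a \emph{sum} $\sum_{i\in I}X_i$, consisting of a root with immediate subtrees $X_i$. The empty sum is $\zero$, a sum of two trees is $X+Y$, and $\fan\nu=\sum_{i<\nu}\one$. The \emph{product} $XY$ replaces each marked node of $X$ by a copy of $Y$.
\end{definition}

Multiplication is associative with unit $\one$, and $(\sum_iX_i)Y=\sum_iX_iY$. A sum is a distinction of cases, and a product is a succession of two independent stages.

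\begin{definition}[Bayesian Comparison]\label{def.bayes}
A \emph{Bayesian comparison} is a total preorder $\preceq$ on some $\T_\kappa$ that satisfies the following laws, whenever the trees displayed belong to $\T_\kappa$.
\begin{itemize}
\item[(B1)] $\zero\prec\one$.
\item[(B2)] \emph{Regrouping.} If $I\cap J=\emptyset$, then $\sum_{i\in I\cup J}X_i\sim\sum_{i\in I}X_i+\sum_{i\in J}X_i$.
\item[(B3)] \emph{Sure thing.} If $I\neq\emptyset$ and $X_i\lhd Y_i$ for all $i\in I$, then $\sum_{i\in I}X_i\lhd\sum_{i\in I}Y_i$.
\item[(B4)] \emph{Exchange of independent stages.} $XY\sim YX$.
\end{itemize}
It \emph{respects cardinality} if $X\prec Y$ whenever $|Y|$ is infinite and $|X|<|Y|$.
\end{definition}

Law (B3) is required in both its weak and its strict form. All four laws hold for finite trees compared by $|X|\leqslant|Y|$.

\begin{lemma}\label{lm.basic}
Every Bayesian comparison has the following properties.
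\begin{enumerate}
\item[(a)] If $|X|=0$, then $X\sim\zero$. Deleting such summands does not change the class of a sum.
\item[(b)] If $|X|>0$ and $Y\lhd Z$, then $XY\lhd XZ$. In particular $\zero\prec X$.
\item[(c)] $\fan1\sim\one$, and $X+Y\sim X$ whenever $Y\preceq X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $X=X\zero\sim\zero X=\zero$. If $|X_i|=0$ for all $i\in I\setminus J$, where $J\subseteq I$, then (B2) and (B3) give $\sum_IX_i\sim\sum_JX_i+\zero\sim\sum_JX_i$.

(b) Use induction on the height of $X$. The case $X=\one$ is trivial. For $X=\sum_iX_i$, discard by (a) the indices with $|X_i|=0$, and apply (B3) to $X_iY\lhd X_iZ$. In particular $\zero\sim X\zero\prec X\one=X$.

(c) Splitting $\omega$ into two infinite sets gives
\[
\fan\omega\one\sim\fan\omega+\fan\omega=\fan2\fan\omega\sim\fan\omega\fan2 .
\]
By (b) and totality, $\fan2\sim\one$. Hence $X+X=\fan2X\sim X$ for every $X$, and $\fan1\sim\fan1+\fan1\sim\fan2\sim\one$. If $Y\preceq X$, then
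$X\sim\fan1X\sim X+\zero\preceq X+Y\preceq X+X\sim X$.
\end{proof}

\subsection{Scales}

\begin{definition}[Scale and Magnitude]
A \emph{scale} below $\kappa$ is a nondecreasing map $w$ from the nonzero cardinals below $\kappa$ into a group, such that $w(n)=1$ for finite $n$, and $w$ takes only finitely many values on $[1,\lambda]$ for each $\lambda<\kappa$. Put $w(0)=0$. The \emph{magnitude} $\mu=\mu_w$ on $\T_\kappa$ is defined by
\[
\mu(\one)=1,\qquad
\mu\Big(\sum_{i\in I}X_i\Big)=\max_g\; w\big(|\{i\in I:\mu(X_i)=g\}|\big)\cdot g .
\]
\end{definition}

The maximum exists. Indeed, by induction on $n$, the trees with at most $\lambda$ nodes and height at most $n$ have only finitely many magnitudes: each is $0$ or a product of at most $n$ values of $w$ on $[1,\lambda]$.

For cardinal addition we have $w(\nu+\nu')=\max\{w(\nu),w(\nu')\}$. Consequently, for any finite partition $I=I_1\cup\dots\cup I_k$ such that $\mu(X_i)=g_l$ on $I_l$,
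\begin{equation}\label{eq.part}
\mu\Big(\sum_{i\in I}X_i\Big)=\max_{l\leqslant k}\;w(|I_l|)\,g_l .
\end{equation}
This gives $\mu(X+Y)=\max\{\mu(X),\mu(Y)\}$ and, by induction on the height of $X$, $\mu(XY)=\mu(X)\mu(Y)$.

\begin{theorem}[Classification]\label{th.rep}
Let $\kappa$ be uncountable. A total preorder on $\T_\kappa$ is a Bayesian comparison iff there is a scale $w$ below $\kappa$ such that $X\preceq Y\iff\mu_w(X)\leqslant\mu_w(Y)$.
\end{theorem}
\begin{proof}
Given a scale, (B1), (B2) and (B4) follow from the identities above. For (B3), partition $I$ according to the pair $(\mu(X_i),\mu(Y_i))$ and apply~\eqref{eq.part} to both sums.

Conversely, let $\preceq$ be a Bayesian comparison. By (B4) and Lemma~\ref{lm.basic}(b), the classes $\overline X$ of the trees with $|X|>0$ form a totally ordered commutative monoid with strictly monotone multiplication. It embeds in its ordered group of fractions. Put $\overline X=0$ when $|X|=0$, and let $w(\nu)=\overline{\fan\nu}$. By (B2) and Lemma~\ref{lm.basic}(c), the map $w$ is nondecreasing and equals $1$ on the positive integers.

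Suppose that $w$ takes infinitely many values on $[1,\lambda]$, where $\lambda<\kappa$. Then there are $\nu_0<\nu_1<\dots\leqslant\lambda$ with $\fan{\nu_n}\prec\fan{\nu_{n+1}}$ for all $n$. Thus
\[
\sum_{n<\omega}\fan{\nu_n}\;\prec\;\sum_{n<\omega}\fan{\nu_{n+1}}\;\preceq\;\sum_{n<\omega}\fan{\nu_n}.
\]
The first step is (B3). The second adds one summand, and follows from (B2) and Lemma~\ref{lm.basic}(c). Both trees have at most $\lambda$ nodes, so this is a contradiction. Hence $w$ is a scale.

Finally, $\overline X=\mu_w(X)$ by induction on height. For $X=\sum_IX_i$, the induction hypothesis partitions $I$ into finitely many blocks $I_l$ on which $\overline{X_i}$ has a constant value $g_l$. Choose $i_l\in I_l$. By (B3), $\sum_{I_l}X_i\sim\fan{|I_l|}X_{i_l}$. Now (B2) and Lemma~\ref{lm.basic}(c) give $\overline X=\max_lw(|I_l|)g_l=\mu_w(X)$.
\end{proof}

\begin{remark}
Alternatives are thus combined by taking the maximum, and independent stages by multiplying. These are the rules of Spohn's ranking calculus~\cite{Spohn}, in multiplicative form and with values in a group. Here they are consequences of laws that exact counting also obeys.
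\end{remark}

\begin{definition}[Two Comparisons]
The \emph{cardinal comparison} on $\T_{\aleph_\omega}$ is given by the scale $w(\aleph_n)=x_n\in L(\omega)$. The \emph{index comparison} on $\T_{\aleph_\omega}$ is given by $w(\aleph_n)=x^{n+1}\in x^{\mathbb Z}$.
\end{definition}

\begin{theorem}[Existence and Uniqueness]\label{th.card}
The cardinal comparison is the unique Bayesian comparison on $\T_{\aleph_\omega}$ that respects cardinality. For $\kappa>\aleph_\omega$, no Bayesian comparison on $\T_\kappa$ respects cardinality.
\end{theorem}
\begin{proof}
For the cardinal scale, we claim that $\mu(X)=1$ if $0<|X|<\aleph_0$, and that the highest variable of $\mu(X)$ is $x_n$ if $|X|=\aleph_n$. Use induction and~\eqref{eq.part}. A nonempty block with $g_l\neq0$ contributes finitely many marked nodes if $w(|I_l|)g_l=1$. Otherwise it contributes $\aleph_n$ of them, where $x_n$ is the highest variable of $w(|I_l|)g_l$. There are finitely many blocks, so the claim follows. Hence the cardinal comparison respects cardinality.

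Now suppose that the comparison of a scale $w$ respects cardinality. The tree $\fan{\aleph_n}^k$ has $\aleph_n$ marked nodes for $k\geqslant1$. Therefore $1<w(\aleph_0)$ and $w(\aleph_n)^k<w(\aleph_{n+1})$ for all $k,n$. So monomials in the $w(\aleph_n)$ are ordered as in $L(\omega)$, which proves uniqueness. Moreover $w$ takes infinitely many values below $\aleph_\omega$, which is impossible for a scale below $\kappa>\aleph_\omega$.
\end{proof}

\begin{remark}
The cardinal comparison orders monomials as Hessenberg's natural product orders products of initial ordinals. In Example~\ref{ex.flaw} it gives $x_1x_0>x_1$, as desired.

Dropping the strict form of (B3) would not restore Bayesian reasoning at $\aleph_\omega$. For $Z=\sum_n\fan{\aleph_n}$, the remaining laws and respect for cardinality give $Z\fan{\aleph_0}\preceq\sum_n\fan{\aleph_{n+1}}\preceq Z$. Infinitely strong evidence would then add nothing to a hypothesis with prior weight $Z$.
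\end{remark}

\subsection{Ordinal Logarithm}

For an infinite regular $\lambda$, let $w_\lambda$ be the scale below $\lambda^+$ with $w_\lambda(\lambda)=x$ and $w_\lambda(\nu)=1$ for $0<\nu<\lambda$.

\begin{proposition}\label{pro.log}
Let $\lambda$ be infinite and regular. Suppose that $|X|>0$ and that the children of each node of $X$ are well ordered in type at most $\lambda$. If $\alpha$ is the lexicographic order type of the marked nodes, then $\mu_{w_\lambda}(X)=x^{\log_\lambda\alpha}$.
\end{proposition}
\begin{proof}
By regularity, for $e<\omega$, a sum of fewer than $\lambda$ ordinals below $\lambda^e$ is below $\lambda^e$. A sum of length $\lambda$ of such ordinals is therefore at most $\lambda^e$.

Use induction on height, the case $X=\one$ being trivial. Write $\alpha=\sum_{i<\beta}\alpha_i$ for the immediate subtrees, and let $d=\max_i\log_\lambda\alpha_i$. If $\lambda$ many summands have logarithm $d$, then $\alpha=\lambda^{d+1}$. Otherwise those summands lie in an initial segment of length less than $\lambda$. This segment has sum below $\lambda^{d+1}$, and the remainder has sum at most $\lambda^d$. Hence $\log_\lambda\alpha=d$. The definition of $\mu_{w_\lambda}$ gives $x^{d+1}$ and $x^d$ in the same two cases.
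\end{proof}

Thus $\Box^n$ is independent of the well orders for every $n$, as Wang proved for $n=2$. For a fixed regular base, the ordinal logarithm is a Bayesian comparison. Example~\ref{ex.flaw} arises because the base changes from one world to the next.

\section{Bayesian Transfinite Modal Logic}\label{sec.logic}

\begin{definition}[Language $\BTML$]
Formulae and terms are defined together, with $p$ ranging over countably many propositions:
\[
\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid t\preceq t,
\qquad
t::=[\phi]\mid(t+t)\mid(t\,t)\mid\Sigma t .
\]
We write $0=[\bot]$ and $1=[\top]$, and define $\prec$ and $\sim$ from $\preceq$. An expression is \emph{linear} if the left factor of every product in it has the form $[\phi]$. Its \emph{depth} is the nesting depth of $\Sigma$. Its \emph{outer sums} are the subterms $\Sigma u$ that occur outside the scope of any other $\Sigma$.
\end{definition}

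\begin{definition}[Semantics of $\BTML$]
Fix a Bayesian comparison on $\T_\kappa$ and a Kripke model with fewer than $\kappa$ worlds. At a world $s$, each term $t$ denotes a tree $t^s\in\T_\kappa$. The tree $[\phi]^s$ is $\one$ if $\phi$ holds at $s$ and $\zero$ otherwise, and
\[
(t+u)^s=t^s+u^s,\qquad(tu)^s=t^su^s,\qquad(\Sigma t)^s=\sum_{sRs'}t^{s'} .
\]
The formula $t\preceq u$ holds at $s$ iff $t^s\preceq u^s$. The other clauses are the usual ones. A formula is \emph{valid under} the comparison if it holds at every world of every such model.
\end{definition}

The term $\Sigma^n[\phi]$ denotes the walks of length $n$ that end in $\phi$. The term $\Sigma([\phi]\Sigma[\psi])$ denotes the walks through $\phi$ to $\psi$, and is the posterior weight of the hypothesis $\phi$ on the evidence $\psi$. Both terms are linear, as is the formula $\Sigma[\neg\phi]\preceq0$, which expresses ordinary necessity. Unrestricted products let us also compare conditional probabilities with different conditions, by cross-multiplying.

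\subsection{Weighted Models}

\begin{definition}[Weighted Model]
A \emph{weighted model} is a finite Kripke model with a weight $r(s,s')\geqslant1$, taken from a group, on each edge. Terms take values in the group or the value $0$. The term $[\phi]$ is $1$ or $0$ according to the truth of $\phi$, addition is maximum, product and order are those of the group, and
$(\Sigma t)(s)=\max_{sRs'}r(s,s')\,t(s')$.
\end{definition}

\begin{lemma}\label{lm.weight}
A formula $\phi$ is satisfiable under the comparison of a scale $w$ iff it is satisfiable in a weighted model whose weights are values of $w$.
\end{lemma}
\begin{proof}
In a Kripke model, the trees $t^s$ for a fixed $t$ have bounded height and at most $\max\{|S|,\aleph_0\}$ nodes. They therefore have finitely many magnitudes. Identify worlds that agree on the propositions of $\phi$ and on the magnitudes of its subterms. There are finitely many classes. For each class choose a representative $s$, and join the class to each class $P$ containing a successor of $s$, with weight $w(|\{s'\in P:sRs'\}|)$. By~\eqref{eq.part} and induction, all subterms and subformulae keep their values.

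Conversely, write the weights as $r(s,s')=w(\nu_{ss'})$, and let $\nu$ be the largest of $1$ and the $\nu_{ss'}$. Replace each world $s$ by copies $(s,i)$ for $i<\nu$. Join $(s,i)$ to $(s',j)$ iff $sRs'$ and $j<\nu_{ss'}$. Again~\eqref{eq.part} shows that all values are preserved.
\end{proof}

The next lemma is a version of the standard description of a tropical span~\cite{DS}.

\begin{lemma}\label{lm.root}
Consider weighted models with weights from a fixed set. The terms $\Sigma u_1,\dots,\Sigma u_m$ take values $\vec y$ at some world iff, for each $i$ with $y_i\neq0$, there are a weight $r$ and values $\vec b$ taken by $\vec u$ at some world such that
\begin{equation}\label{eq.wit}
rb_i=y_i\qquad\text{and}\qquad rb_j\leqslant y_j\quad\text{for all }j .
\end{equation}
The propositions true at the world with values $\vec y$ can be prescribed freely.
\end{lemma}
\begin{proof}
For necessity, take a successor at which the $i$th maximum is attained. For sufficiency, take the disjoint union of the models for the various $i$, and join a new root to their chosen worlds with the given weights.
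\end{proof}

\subsection{Two Calculi}

\begin{definition}[Calculi $\ST$ and $\HL$]
The calculus $\ST$ works in the linear language. It has the propositional tautologies, modus ponens, the axioms
\begin{itemize}
\item[(A1)] $t\preceq u\lor u\preceq t$, \quad $(t\preceq u\land u\preceq v)\to t\preceq v$;
\item[(A2)] $0\prec1$, \quad $t\sim0\lor1\preceq t$;
\item[(A3)] $t+u\preceq v\leftrightarrow(t\preceq v\land u\preceq v)$;
\item[(A4)] $\phi\to([\phi]\sim1\land[\phi]t\sim t)$, \quad $\neg\phi\to([\phi]\sim0\land[\phi]t\sim0)$;
\item[(A5)] $\Sigma(t+u)\preceq\Sigma t+\Sigma u$;
\item[(A6)] $0\prec\Sigma t\to0\prec\Sigma[0\prec t]$;
\end{itemize}
and, for both choices of $\lhd$, the \emph{sure-thing rule}
\[
\frac{0\prec t\to t\lhd u}{0\prec\Sigma t\to\Sigma t\lhd\Sigma u}.
\]
The calculus $\HL$ has the same schemes in the full language, the axioms
\begin{itemize}
\item[(A7)] $tu\sim ut$, \quad $(tu)v\sim t(uv)$, \quad $t\preceq u\to vt\preceq vu$, \quad $(0\prec v\land t\prec u)\to vt\prec vu$;
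\end{itemize}
and, for $1\leqslant n\leqslant k$ and both choices of $\lhd$, the \emph{H\"older rule}
\[
\frac{0\prec t\to t^n\lhd u_1\cdots u_k}{0\prec\Sigma t\to(\Sigma t)^n\lhd(\Sigma u_1)\cdots(\Sigma u_k)}.
\]
\end{definition}

\begin{lemma}\label{lm.sound}
Theorems of either calculus hold in all weighted models, and hence are valid under every Bayesian comparison.
\end{lemma}
\begin{proof}
The axioms are immediate, since nonzero values of terms are at least $1$. The sure-thing rule is the case $n=k=1$ of the H\"older rule. For the latter, suppose $(\Sigma t)(s)=r\,t(s')\neq0$, where $r=r(s,s')$. Since $r\geqslant1$ and $n\leqslant k$,
\[
(\Sigma t)(s)^n=r^nt(s')^n\lhd r^n\prod_ju_j(s')\leqslant\prod_jr\,u_j(s')\leqslant\prod_j(\Sigma u_j)(s).
\]
The last assertion follows from Theorem~\ref{th.rep} and Lemma~\ref{lm.weight}.
\end{proof}

Below, $\Gamma$ and $\Delta$ are maximal consistent sets for the calculus in question. A formula is derivable iff it belongs to all of them.

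\begin{lemma}\label{lm.case}
In either calculus, suppose that $\vdash\delta_1\lor\dots\lor\delta_h$ and $0\prec\Sigma u\in\Gamma$. Then some $\delta$ among the $\delta_l$ has the following properties.
\begin{enumerate}
\item[(a)] $\delta\land0\prec u$ is consistent.
\item[(b)] If $\vdash\delta\to1\lhd v$, then $1\lhd\Sigma v\in\Gamma$.
\item[(c)] If $\vdash\delta\to u\lhd v$, then $\Sigma u\lhd\Sigma v\in\Gamma$.
\item[(d)] In $\HL$, if $1\leqslant n\leqslant k$ and $\vdash\delta\to u^n\lhd v_1\cdots v_k$, then $(\Sigma u)^n\lhd(\Sigma v_1)\cdots(\Sigma v_k)\in\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the weak sure-thing rule and (A2), $\vdash t\preceq v$ implies $\vdash\Sigma t\preceq\Sigma v$. We have $\vdash u\preceq[\delta_1]u+\dots+[\delta_h]u$ and $\vdash[\delta_l]u\preceq u$. By (A5) and (A3), there is therefore a $\delta$ among the $\delta_l$ such that $\Sigma t\sim\Sigma u\in\Gamma$, where $t=[\delta]u$.

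If (a) failed, then $\vdash0\prec t\to t\prec t$, and the strict rule would put $\Sigma t\prec\Sigma t$ in $\Gamma$. Parts (c) and (d) follow by applying the rules to $t$. For (b), let $e=[0\prec t]$. By (A6) and (A2), $1\preceq\Sigma e\in\Gamma$. The hypothesis gives $\vdash0\prec e\to e\lhd v$, so $\Sigma e\lhd\Sigma v\in\Gamma$.
\end{proof}

\subsection{Completeness for the Linear Language}

The cardinal scale is very special, since each infinite weight exceeds all products of smaller ones. Nevertheless, it validates no linear formula beyond those valid for all scales.

\begin{theorem}\label{th.lin}
A linear formula is derivable in $\ST$ iff it is valid under the cardinal comparison, iff it is valid under every Bayesian comparison.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm.sound}, it suffices to satisfy each consistent formula under the cardinal comparison. We first work in $L(\mathbb Q)$. Call $0$, $1$ and the variables $x_q$ \emph{simple}. A list $\vec a$ of simple values \emph{fits} a list $\vec t$ of linear terms in $\Gamma$ if $(0,1,\vec a)$ is ordered exactly as $\Gamma$ orders $(0,1,\vec t\,)$. By (A2), and since $\mathbb Q$ is dense without endpoints, a fitting list can be extended to any further terms.

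\emph{Claim.} If $\vec a$ fits $\vec t$ in $\Gamma$, then $\vec t$ takes the values $\vec a$ at some world of a weighted model with simple weights.

We use induction on depth. Let $\Sigma u_1,\dots,\Sigma u_m$ be the outer sums of $\vec t$; at depth zero there are none. Choose $\vec y$ so that $(\vec a,\vec y)$ fits $(\vec t,\Sigma\vec u)$. It suffices to find a world that agrees with $\Gamma$ on propositions and gives $\Sigma\vec u$ the values $\vec y$. Indeed, by induction using (A3) and (A4), a subformula outside all $\Sigma$'s then holds there iff it belongs to $\Gamma$. By the same induction, a subterm outside all $\Sigma$'s is equivalent in $\Gamma$ to one of $0,1,\Sigma u_1,\dots,\Sigma u_m$ and takes the same value as that term.

Fix $i$ with $y_i\neq0$. Apply Lemma~\ref{lm.case} to $u_i$ and to the formulae that completely describe a total preorder on $0,1,u_1,\dots,u_m$. Extend the resulting $\delta\land0\prec u_i$ to $\Delta$. For every $j$,
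\begin{equation}\label{eq.order}
1\lhd u_j\in\Delta\ \Longrightarrow\ 1\lhd y_j,
\qquad
u_i\lhd u_j\in\Delta\ \Longrightarrow\ y_i\lhd y_j .
\end{equation}
We find a list $\vec b$ fitting $\vec u$ in $\Delta$, and a simple weight $r$, that satisfy~\eqref{eq.wit}. Coordinates with $b_j=0$ need no attention. Call a variable \emph{small} if it lies below all variables in $\vec y$.

Suppose first that $u_i\sim1\in\Delta$. Take $r=y_i$, and use only small variables in $\vec b$. If $b_j=1$, then $rb_j=y_i\leqslant y_j$ by~\eqref{eq.order}. If $b_j>1$, then $y_i<y_j$. In that case $y_j$ is a variable above both $r$ and $b_j$, and hence above their product.

Suppose instead that $1\prec u_i\in\Delta$. Then $y_i$ is a variable. Take $r=1$ and $b_i=y_i$. For terms strictly between $1$ and $u_i$, use small variables. For terms strictly above $u_i$, use variables above $y_i$ but below every $y_j$ that exceeds $y_i$. Then $b_j\leqslant y_j$ follows from the first implication in~\eqref{eq.order} when $u_j\prec u_i\in\Delta$, and from the second otherwise.

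The induction hypothesis realizes $\vec b$, so Lemma~\ref{lm.root} proves the claim.

If $\phi$ is consistent, apply the claim to the term $[\phi]$ and the value $1$. The model obtained uses finitely many variables. Rename them, in order, as $x_0,x_1,\dots$, and apply Lemma~\ref{lm.weight}.
\end{proof}

\begin{theorem}\label{th.pspace}
Validity under the cardinal comparison is PSPACE-complete, both for linear formulae and for all formulae.
\end{theorem}
\begin{proof}
Hardness holds because the linear language contains ordinary necessity, and the modal logic K is PSPACE-hard and has the finite model property~\cite{Ladner}.

For the upper bound, we test satisfiability of $\phi$ in weighted models with simple weights from $L(\mathbb Q)$. Let $D$ be the number of occurrences of $\Sigma$ in $\phi$. Every subterm has value $0$ or a product of at most $D$ variables. A \emph{$d$-profile} assigns such values to the subterms $\Sigma u$ of depth at most $d$, and truth values to the propositions of $\phi$. It determines the values of all subexpressions of depth at most $d$.

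Every $0$-profile is realizable. By Lemma~\ref{lm.root}, a $(d+1)$-profile with values $\vec y$ is realizable iff, for each $i$ with $y_i\neq0$, some realizable $d$-profile and some simple weight satisfy~\eqref{eq.wit}. Order automorphisms of $\mathbb Q$ preserve realizability, and any finite order-preserving map extends to one. So only the relative order of the variables in the two profiles and the weight matters. These data have polynomial size. We can run through all possibilities recursively, with recursion depth at most $D$, in polynomial space.
\end{proof}

\subsection{Completeness for the Full Language}

A \emph{system} is a finite set of weak or strict inequalities between monomials. We use Fourier--Motzkin elimination~\cite[Section 12.2]{Schrijver} in the following multiplicative form. From a system in unknowns $\vec b,\vec y$ one can compute a system in $\vec y$ alone with two properties. First, each new inequality is obtained by multiplying old ones, with repetitions, and cancelling; it is strict iff some factor is strict. In particular, it follows from the old system in every group. Second, every solution of the new system in $x^{\mathbb Q}$ extends to a solution of the old one.

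\begin{theorem}\label{th.hol}
A formula is derivable in $\HL$ iff it is valid under the index comparison, iff it is valid under every Bayesian comparison. These conditions are decidable.
\end{theorem}
\begin{proof}
In each $\Gamma$, the terms with $0\prec t$, taken modulo $\sim$, form a totally ordered commutative monoid with strictly monotone multiplication. Thus every term has a value $t^\Gamma$, which is $0$ or an element of the group of fractions. These values obey the clauses of a weighted model for $[\phi]$, addition, product and comparison.

A \emph{cell} $E$ consists of a set $J_E$ of coordinates and a system in those coordinates. A tuple \emph{lies in} $E$ if its nonzero coordinates are exactly those in $J_E$ and they solve the system. For a list of terms, this condition is expressed by a formula $\delta_E$.

\emph{Claim.} For every list $\vec t$ of terms, one can compute a finite family of cells such that:
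\begin{enumerate}
\item[(i)] for every $\Gamma$, the tuple $\vec t^{\;\Gamma}$ lies in one of them;
\item[(ii)] every tuple over $x^{\mathbb Q}$ that lies in one of them is the value of $\vec t$ at some world of a weighted model over $x^{\mathbb Q}$.
\end{enumerate}
Use induction on depth. Let $\Sigma u_1,\dots,\Sigma u_m$ be the outer sums of $\vec t$. We first treat the list $\Sigma\vec u$, for which there is nothing to do if $m=0$. Otherwise, take a family of cells for $\vec u$. For each cell $E$ in it and each $i\in J_E$, extend the system of $E$, written in unknowns $\vec b$, by
\begin{equation}\label{eq.sys}
b_i\leqslant y_i,\qquad b_j/b_i\leqslant y_j/y_i\quad(j\in J_E).
\end{equation}
Eliminate $\vec b$ to obtain a system $F_{E,i}$ in $\vec y$. The unknowns $\vec y$ occur only on the right sides of~\eqref{eq.sys}. Every member of $F_{E,i}$ therefore has the form
\[
1\lhd y_i^{\,e}\prod_{j\in J_E}(y_j/y_i)^{e_j}\qquad(e,e_j\in\omega).
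\]
Multiplying by $y_i^n$, where $n=1+\sum_je_j$, turns this into
\begin{equation}\label{eq.hol}
y_i^n\lhd y_{j_1}\cdots y_{j_k}\qquad\text{with }1\leqslant n\leqslant k=n+e .
\end{equation}
If a tuple $\vec b$ over any group lies in $E$, then $\vec y=\vec b$ solves~\eqref{eq.sys}, and hence~\eqref{eq.hol}. Applying this in every maximal consistent set gives
\begin{equation}\label{eq.der}
\vdash\delta_E(\vec u)\to u_i^n\lhd u_{j_1}\cdots u_{j_k}.
\end{equation}

Call a tuple $\vec y$ \emph{admissible} if, for each $i$ with $y_i\neq0$, there is a cell $E$ such that $i\in J_E\subseteq\{j:y_j\neq0\}$ and $\vec y$ solves $F_{E,i}$. The admissible tuples form a finite union of cells. We check (i) and (ii) for them.

By the induction hypothesis, $\vdash\bigvee_E\delta_E(\vec u)$. Let $\vec y=(\Sigma\vec u)^\Gamma$ and $y_i\neq0$, and choose $E$ by Lemma~\ref{lm.case}. Part (a) gives $i\in J_E$, and part (b) gives $y_j\neq0$ for $j\in J_E$. Part (d) and~\eqref{eq.der} show that $\vec y$ solves $F_{E,i}$. This proves (i).

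Now let $\vec y$ be admissible over $x^{\mathbb Q}$, and let $y_i\neq0$. Extend its solution of $F_{E,i}$ by a tuple $\vec b$ that lies in $E$ and satisfies~\eqref{eq.sys}, putting $b_j=0$ outside $J_E$. The induction hypothesis realizes $\vec b$. The weight $r=y_i/b_i$ is at least $1$ and satisfies~\eqref{eq.wit}. Lemma~\ref{lm.root} gives (ii), with any prescribed propositions at the root.

It remains to pass from $\Sigma\vec u$ to $\vec t$. Fix truth values for the propositions of $\vec t$. Subdivide the cells just obtained according to the outcomes of the comparisons and maxima outside all $\Sigma$'s, working from the inside out. On each piece, every $t_j$ is either $0$ or a fixed monomial in $\vec y$. Adjoin equations for these monomials and eliminate $\vec y$. The resulting cells, over all pieces and all truth values, prove the claim.

Apply the claim to $[\phi]$. If $\phi$ is consistent, then $1$ lies in one of the cells by (i). If $1$ lies in one of the cells, then by (ii) $\phi$ has a weighted model over $x^{\mathbb Q}$. Multiply all exponents by a common denominator. The weights become nonnegative integer powers of $x$, so $\phi$ is satisfiable under the index comparison by Lemma~\ref{lm.weight}. Lemma~\ref{lm.sound} closes the circle, and the test on cells is effective.
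\end{proof}

\section{Sherlock Holmes Revisited}\label{sec.holmes}

Wang illustrates his logic by a detective whose evidence overturns a prior. We continue that story for one more round.

\begin{example}
Let $s$ have $\aleph_1$ successors satisfying $\neg p$, each continued by a single path. Let it have one successor satisfying $p$, which has $\aleph_1$ successors, each with $\aleph_0$ successors. The truth value of $p$ is inherited along these later edges. Under the cardinal comparison, $\Sigma^n[\neg p]$ has magnitude $x_1$ for $n=1,2,3$, while $\Sigma^n[p]$ has magnitudes
\[
1,\qquad x_1,\qquad x_1x_0 .
\]
The hypothesis $p$ is first improbable, then tied, and finally believed. The ordinal modality $\Box^3$ still reports a tie, because it sees only the exponent of $x_1$.
\end{example}

\begin{proposition}\label{pro.def}
On models with fewer than $\aleph_\omega$ worlds, $\Box^n\phi$ is equivalent under the cardinal comparison to
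\[
\Sigma^n[\neg\phi]\sim0\ \lor\ (\Sigma^n[\neg\phi])^{n+1}\prec(\Sigma^n[\phi])^n .
\]
\end{proposition}
\begin{proof}
This is immediate if either term has magnitude $0$, or if there are finitely many walks of length $n$. Otherwise let there be $\aleph_m$ walks, and delete from both trees the nodes that lie on none of them. The substitution sending $x_m$ to $x$ and all lower variables to $1$ is a nondecreasing homomorphism, and it takes the cardinal scale to $w_{\aleph_m}$. By~\eqref{eq.part} and Proposition~\ref{pro.log}, $\Box^n\phi$ says that $a<b$, where $a$ and $b$ are the exponents of $x_m$ in the magnitudes of $\Sigma^n[\neg\phi]$ and $\Sigma^n[\phi]$. Since $1\leqslant\max\{a,b\}\leqslant n$, we have $(n+1)a<nb$ if $a<b$, and $(n+1)a>nb$ otherwise.
\end{proof}

The richer language is needed, because $\DTML$ relates prior and posterior only through the existence of walks.

\begin{proposition}\label{pro.dtml}
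Under Wang's regularity assumption, the valid formulae of $\DTML$ form the least normal bimodal logic containing $\Box\bot\to\boxbox\bot$ and $\boxbox\bot\to\Box\Box\bot$.
\end{proposition}
\begin{proof}
By~\eqref{eq.part} and induction, the magnitude of a union of two sets of walks of length $n$ is the larger of their magnitudes. So when there are infinitely many walks, the sets whose logarithm is smaller than that of their complement form a proper ideal. Thus both modalities are normal, and $\Box^n\bot$ says that there is no walk of length $n$. Soundness follows.

By filtration of the canonical model~\cite{BRV}, a consistent formula holds in a finite model with relations $R_1,R_2$ in which the two axioms hold everywhere. For each world $s$, define tree models $T(s,d)$ of size less than $\aleph_\omega$, whose roots have the valuation of $s$. The model $T(s,0)$ is a single world. For $T(s,d+1)$, choose $a<\omega$ such that $\aleph_a$ exceeds the sizes of all $T(s',d)$. Attach to the root $\aleph_a$ copies of $T(s',d)$ for each $sR_1s'$. If $s$ has an $R_2$-successor, also attach one extra child, and attach to it $\aleph_{a+1}$ copies of $T(s',d)$ for each $sR_2s'$.

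By the first axiom, the extra child occurs only beside infinitely many others, so $\Box$ ignores it. When it occurs, the two-step walks through it alone determine $\boxbox$, and each $R_2$-successor contributes a set of logarithm $1$. When it does not occur, the two axioms ensure that there are no two-step walks. By induction, the root of $T(s,d)$ agrees with $s$ on all formulae with at most $d$ nested modalities.
\end{proof}

\section{Finite Model Property}\label{sec.fin}

We now turn to models that are actually finite, and to ordinary arithmetic.

\begin{definition}[Threshold Semantics]
Fix a finite Kripke model and a real number $K\geqslant2$. Terms take values in the natural numbers: $[\phi]$ is $1$ or $0$, addition and multiplication are the usual ones, and $(\Sigma t)(s)=\sum_{sRs'}t(s')$. The formula $t\preceq u$ holds at $s$ iff $t(s)\leqslant K\,u(s)$.

For $C\in\omega$, the pair $(\M,K)$ is \emph{$C$-sharp for $\phi$} if, for every subformula $t\preceq u$ of $\phi$ and every world $s$, either $t(s)\leqslant K\,u(s)$ or $t(s)>K^Cu(s)$. The formula $\phi$ is \emph{asymptotically valid} if there is a $C$ such that $\phi$ holds at every world of every pair that is $C$-sharp for it.
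\end{definition}

For example, $\Sigma^n[\neg\phi]\prec\Sigma^n[\phi]$ now says that the odds on $\phi$ exceed $K$ under the uniform probability on walks of length $n$. This is the posterior of~\cite[Example 2]{Wang}. Sharpness says that comparisons which fail do so by a wide margin. Without a margin, even the transitivity of $\preceq$ would be lost.

A finite sum can be spread over many different orders of magnitude. The following lemma shows that a few successors still represent it, up to a factor independent of the model.

\begin{lemma}\label{lm.avg}
Let $f_1,\dots,f_k$ be nonnegative functions on a finite set, with sums $y_1,\dots,y_k$. If $y_i>0$, there are a point $z$ and a real $r\geqslant1$ such that $rf_i(z)=y_i$ and $rf_j(z)\leqslant ky_j$ for all $j$.
\end{lemma}
\begin{proof}
Let $J=\{j:y_j>0\}$. The function $\sum_{j\in J}f_j/y_j$ has sum at most $k$, while $kf_i/y_i$ has sum $k$. Hence at some $z$ with $f_i(z)>0$ the first is at most the second. Take $r=y_i/f_i(z)$. For $j\notin J$, the function $f_j$ vanishes.
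\end{proof}

\begin{lemma}\label{lm.up}
If for every $C$ the formula $\phi$ is satisfiable in a pair that is $C$-sharp for it, then $\phi$ is satisfiable in a weighted model.
\end{lemma}
\begin{proof}
Let $\phi$ hold at $s_C$ in the $C$-sharp pair $(\M_C,K_C)$. Let $d$ be its depth, and let $\Sigma u_1,\dots,\Sigma u_k$ list all its subterms of that form.

For each $C$ we build a finite tree, whose nodes are sequences of at most $d$ indices from $\{1,\dots,k\}$, labelled by worlds of $\M_C$. The root is labelled $s_C$. Suppose that a node of length less than $d$ is labelled $s$. It has an $i$th child iff $(\Sigma u_i)(s)>0$. The label $z$ of that child, and a real weight $r$ for the edge, are given by Lemma~\ref{lm.avg} applied to the values of $\vec u$ on the successors of $s$.

Fix a nonprincipal ultrafilter on $\omega$. For almost all $C$, the trees have the same nodes, and the subformulae of $\phi$ have the same truth values at their labels. Preorder sequences of positive reals by
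\[
(a_C)\leqslant(b_C)\iff\text{for some }n\in\omega,\ a_C\leqslant K_C^{\,n}\,b_C\text{ for almost all }C .
\]
The quotient is a group. A nonnegative sequence has a class in this group if it is almost always positive, and is given the class $0$ otherwise. Since $K_C\geqslant2$, positive constants have class $1$, and the class of a sum of two sequences is the larger of their classes. Give the common tree the classes of its real weights and the common truth values of the propositions of $\phi$. This is a weighted model.

At a node of length $l$, we claim that every subterm of depth at most $d-l$ takes the class of its finite values, and every subformula of depth at most $d-l$ takes its common truth value. Use induction on expressions. The step for $\Sigma u_j$ follows from Lemma~\ref{lm.avg}, because the factor $k$ has class $1$. A comparison $t\preceq u$ that is almost always true gives $t\leqslant K_Cu$, so the class of $t$ is at most that of $u$. One that is almost always false gives $t>K_C^{\,C}u$ by sharpness, so the class of $t$ is strictly larger. The other steps are immediate. Hence $\phi$ holds at the root.
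\end{proof}

\begin{lemma}\label{lm.down}
Suppose that $\phi$ is satisfiable in a weighted model over $x^{\mathbb Z}$. Then for every $C$ it is satisfiable in a pair that is $C$-sharp for it.
\end{lemma}
\begin{proof}
Copy worlds as in Lemma~\ref{lm.weight}, using $N^e$ successors for an edge of weight $x^e$. Provisionally give all subformulae their truth values from the weighted model. The count of each subterm at each world is then a polynomial in $N$ with natural coefficients. It is zero if the weighted value is $0$, and has degree $e$ if that value is $x^e$.

Choose $K\geqslant2$ at least as large as all sums of coefficients of these finitely many polynomials. A count of degree $e$ lies between $N^e$ and $KN^e$. Take $N>K^{C+1}$. Every comparison true in the weighted model then satisfies $t\leqslant Ku$, and every false one satisfies $t>K^Cu$. We may assume $C\geqslant1$, so by induction the provisional truth values are the actual ones. The pair is therefore $C$-sharp and satisfies $\phi$.
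\end{proof}

\begin{theorem}[Finite Interpretation]\label{th.fin}
For every formula $\phi$ of $\BTML$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\phi$ is asymptotically valid on finite Kripke models;
\item[(b)] $\phi$ is valid under every Bayesian comparison;
\item[(c)] $\phi$ is valid under the index comparison;
\item[(d)] $\phi$ is derivable in $\HL$.
\end{enumerate}
If $\phi$ is linear, they are also equivalent to each of the following:
\begin{enumerate}
\item[(e)] $\phi$ is valid under the cardinal comparison;
\item[(f)] $\phi$ is derivable in $\ST$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th.hol} gives the equivalence of (b), (c) and (d). If (a) fails, Lemma~\ref{lm.up} gives a weighted model of $\neg\phi$, so (d) fails by Lemma~\ref{lm.sound}. If (c) fails, Lemmas~\ref{lm.weight} and~\ref{lm.down} show that (a) fails. The linear case follows from Theorem~\ref{th.lin}.
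\end{proof}

\begin{remark}
The reading of $\aleph_0,\aleph_1,\dots$ as rapidly increasing numbers, proposed in~\cite[Remark 2]{Wang}, can be made explicit. Suppose that $\phi$ has $D$ occurrences of $\Sigma$ and is satisfiable under the cardinal comparison. The substitution $x_n\mapsto x^{(D+1)^n}$ preserves the strict order of products of at most $D$ variables. So in the finite description supplied by Lemma~\ref{lm.weight}, we may replace each multiplicity $\aleph_n$ by $N^{(D+1)^n}$. By the proof of Lemma~\ref{lm.down}, $\phi$ remains true for a suitable threshold and all large $N$. Proposition~\ref{pro.def} transfers this interpretation to Wang's modalities.
\end{remark}

\begin{remark}
Linearity cannot be dropped from (e). The formula
\[
\Sigma[p]\prec\Sigma[q]\to(\Sigma[p])^2\prec\Sigma[q]
\]
is valid under the cardinal comparison, but is refuted by models with $N^2$ successors satisfying $p$ and $N^3$ satisfying $q$, for large $N$. By Theorem~\ref{th.card}, no Bayesian comparison on $\T_{\aleph_\omega}$ both respects cardinality and has exactly the asymptotically valid formulae of the full language.
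\end{remark}

\section{Conclusions}\label{sec.con}

Under the four laws of Definition~\ref{def.bayes}, both of Wang's theses have exact forms. The probability intrinsic to Kripke models is a calculus of orders of magnitude. If it is to respect cardinality, it is unique on models of size less than $\aleph_\omega$ and cannot be extended to all models of size $\aleph_\omega$. Its linear laws are precisely the asymptotic laws of finite counting. With multiplication, the same agreement holds for the class of all Bayesian comparisons.

Our results concern total comparisons, walks of bounded length, and validity over unrestricted frames. Partial comparisons, operators for the limit of belief, and special frame classes are natural next subjects. We also leave open the problem of finding a transparent calculus for the cardinal comparison in the full language.

\end{document}
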